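# A spectral dichotomy for learning hidden Markov models with pairwise separated states, with application to multilabel classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hidden Markov model is identifiable when its transition matrix $P$ is ergodic and invertible and no two states emit the same distribution. We determine when the quantitative form of these conditions permits polynomial-time learning. The predictors are Gaussian with state-specific means and covariances. Any two states are a fixed distance apart, in their predictors or in the mean of a sub-Gaussian summary of the labels. The resolvent of $P$ is bounded in maximum row-sum norm on a known compact connected set $D\ni0$. If $D$ reaches the unit circle, the model is learnable in time polynomial in the dimension, the mixing time, the inverse accuracy, the logarithm of the parameter range, and the inverse of the smallest stationary probability. The exponent depends only on $D$, the resolvent bound and the separation. The states need not persist, and the emissions need not be linearly independent. If $D$ lies inside the open unit disc, some models in the class, separated through their labels, require $\exp(\Omega(S^{1/3}))$ observations, where $S$ is the number of states. In the first case we also obtain a polynomial-time multilabel classifier that attains the Bayes risk up to the approximation error of a given tree.**

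***Index Terms*—Hidden Markov models, identifiability, method of moments, multilabel classification, resolvent, scalability.**

## I. Introduction

Video and other sequential data pass through regimes, and the relation between features and labels changes with the regime. Che, Zhu and Shen [1] model this situation by a Gaussian hidden Markov model with one multilabel classifier per state. They prove that a global minimizer of a nonconvex cost attains the Bayes risk when the dimension is fixed and the switching probabilities tend to zero. Two questions remain. Can the state-specific distributions be found by a provably scalable algorithm? And which property of the temporal dependence makes this possible?

At the level of identifiability, the second question has a simple answer. Alexandrovich, Holzmann and Leister [2] show that an ergodic, invertible transition matrix and pairwise distinct emissions suffice. Efficient algorithms have needed more. Spectral methods [3]–[5] require the emissions to be quantitatively linearly independent. Results for overcomplete models assume random or randomly perturbed parameters [6], [7]. The effect of separation on statistical rates is studied in [8], and sharp rates for two persistent Gaussian states are given in [9].

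One may also fit the stationary mixture first [10], but for general covariances this meets a computational barrier. The algorithm of [11] is polynomial only for fixed $S$. Statistical query algorithms for independent data in dimension $p$ have complexity $p^{\Omega(\log S)}$, even for separated components of equal weight [12]. Polynomial dependence on $S$ is known for location mixtures [13]–[15].

In this article we answer both questions for chains specified by a resolvent bound. Quantitative invertibility says that $(\lambda I-P)^{-1}$ is bounded at $\lambda=0$. We prove that this does not suffice, and neither does a bound on a centered disc of any radius below one. A bound along any curve from $0$ to the unit circle does suffice. Thus the deciding property is whether the pseudospectrum of $P$ leaves a route from the origin out of the unit disc.

Such a route allows us to cancel the transitions by taking signed averages over time lags. We then recover the states by refining a list of Gaussians while artificial noise is removed. For the converse, we construct a chain close to a permutation in which the differences between states cancel exactly over many consecutive steps.

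Several tools are borrowed. The polynomial in Lemma 2 comes from the pole-pushing proof of Runge's theorem. Signed averaging is analogous to error cancellation in quantum computing [16]. Lemma 6 uses the iterated projection of moment tensors introduced by Liu and Li [13] and developed by Diakonikolas and Kane [14]. Lemma 7 uses a Gaussian posterior mean as in Tweedie's formula [17]. A list of centers is also improved in rounds in [18], for mixtures of regressions.

Section II describes the method, and Section III states the theory. Section IV gives examples, and Section V discusses limitations. Proofs are in the Appendix.

## II. Methodology

Let $Z_t\in\{1,\dots,S\}$ be a stationary hidden Markov chain with transition matrix $P$ and stationary law $\pi$. We observe $O_t=(X_t,Y_t)\in\mathbb R^p\times\{\pm1\}^K$. Given the chain, the observations are independent, and the law of $O_t$ depends only on $Z_t$. Write $\mathbb E_s$ and $\mathbb P_s$ for expectation and probability in state $s$. In that state $X_t\sim N(\mu_s,\Sigma_s)$, and the labels may depend on $X_t$ and on each other.

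The labels can help to tell states apart. We therefore allow a known summary $\psi(O_t)\in\mathbb R^q$ with mean $\nu_s=\mathbb E_s\psi$, and describe state $s$ by the Gaussian law
$$G_s=N(\mu_s,\Sigma_s)\otimes N(\nu_s,I_q).$$
Taking $q=0$ uses the predictors alone. We measure distance by the Hellinger metric $H$, where $H^2=1-A$ and $A(G,Q)=\int\sqrt{GQ}$. For $S\times S$ matrices, $\|\cdot\|$ is the maximum absolute row sum. For vectors and tensors, $|\cdot|$ is the Euclidean norm.

As in [1], a decision $f_k\in\{\pm1\}$ for label $k$ incurs the loss $|\delta_k(Y)|\,\mathbb I(\delta_k(Y)f_k<0)$. Here $\delta_k$ is a known weighting, normalized so that $|\delta_k|\le1$. The error $\mathrm{Err}$ is the expected loss summed over $k$.

### A. Cancelling the transitions

Consider an ideal experiment. Draw $(s,s')$ with probability $\pi_sP_{ss'}$, then draw $m$ independent observations from state $s$ and $m$ from state $s'$. A *query* of size $m$ and tolerance $\gamma$ asks for the mean, within $\gamma$, of a possibly randomized function $F\in[-1,1]$ of these observations. Unless stated otherwise, our queries use only the first batch.

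The real chain may never stay in one state for two steps. However, observations $k$ steps apart are linked by $P^k$. Suppose that $g$ is a polynomial with $g(0)=1$ and $\|g(P)\|\le1/4$. Then
$$I=\sum_{j\ge0}(I-g(P))\,g(P)^j,\tag{1}$$
and every summand contains only positive powers of $P$. Substituting (1) between consecutive members of a batch expresses a query as a signed sum of observable means.

### B. Computation

The cost of a query will be exponential in its size, so the algorithm uses queries of logarithmic size. For $\sigma\ge0$, let
$$V^\sigma=\big(X+\sigma\zeta,\ \psi/\sqrt{1+\sigma^2}\big),\qquad G_s^\sigma=N(\mu_s,\Sigma_s+\sigma^2I)\otimes N\big(\nu_s/\sqrt{1+\sigma^2},I\big),$$
where $\zeta$ is fresh standard Gaussian noise for each observation.

**Algorithm 1**

*Step 1:* Choose $\sigma$ so large that one known Gaussian is close to every $G^\sigma_s$. Start the list with this Gaussian.

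*Step 2:* Around each list member, estimate the moments of the nearby state parameters in compressed form.

*Step 3:* Generate more accurate candidates from these moments, and prune them to at most $S$.

*Step 4:* If $\sigma>0$, decrease it slightly and return to Step 2.

*Step 5:* Estimate and invert the confusion matrix of the final list. Use the inverse to estimate $\pi$, $P$ and state-specific means.

Running times count real arithmetic operations, elementary functions, Gaussian draws and evaluations of the given functions.

## III. Statistical learning theory

We first record the standard form of the Bayes rule (cf. [1]).

**Lemma 1:** Let $m_k$ be the conditional mean of $\delta_k(Y)$ given the information available to the classifier. The Bayes decision is $\mathrm{Sign}(m_k)$, and the excess risk of $\mathrm{Sign}(\hat m_k)$ is at most $\mathbb E|\hat m_k-m_k|$.

The number $S$, the set $D$ and the bounds in the following assumptions are known to the algorithm.

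**Assumption 1:** (Model) For some $\kappa\ge3$, $0<w\le1/3$ and integer $\tau\ge1$, and for every $s$:

(A1) $|\mu_s|,|\nu_s|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_s\preceq\kappa I$.

(A2) $\mathbb E_s e^{\langle u,\psi-\nu_s\rangle}\le e^{|u|^2/2}$ for all $u\in\mathbb R^q$.

(A3) $\pi_s\ge w$, and $P^\tau(s,\cdot)$ is within total variation distance $1/4$ of $\pi$.

Note that $S\le1/w$. Condition (A2) is vacuous when $q=0$.

**Assumption 2:** (Pairwise separation) $H(G_s,G_{s'})\ge h$ for all $s\ne s'$, where $0<h\le1$.

For small $h$, the emissions may overlap almost entirely. They may also be linearly dependent.

**Assumption 3:** (Transitions) $\|(\lambda I-P)^{-1}\|\le B$ for all $\lambda\in D$, where $D\subset\mathbb C$ is compact and connected and contains $0$.

When $D=\{0\}$, Assumptions 2 and 3 are quantitative versions of the conditions in [2].

**Theorem 1:** Suppose that $D$ meets the unit circle. There is a constant $C=C(D,B)$ such that, under Assumptions 1–3 and for $0<\varepsilon\le1/2$, Algorithm 1 uses one trajectory whose length, like the running time, is at most
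$$N=\tau\Big(\frac{(p+q)\log\kappa}{\varepsilon}\Big)^{C}w^{-C/h^2}.$$
With probability at least $1-\varepsilon$, its output satisfies, after relabeling the states,
$$\sum_s|\hat\pi_s-\pi_s|\le\varepsilon,\qquad\|\hat P-P\|\le\varepsilon,\qquad\max_sH(\hat G_s,G_s)\le\varepsilon .$$
On this event, for any given $f$ with $|f|\le1$, a further $N$ observations and operations estimate all the means $\mathbb E_sf(O)$ within $\varepsilon$, with probability at least $1-\varepsilon$.

The last statement makes each hidden state accessible to any learner that works with averages, such as a tree grown from cell means.

**Theorem 2:** Suppose that $D$ lies in the open unit disc. There are $B,h,c>0$, depending only on $D$, such that for every large $n$ two models satisfy Assumptions 1–3 with
$$S=5n^2(n+1),\quad p=1,\quad q=K=6n,\quad\psi=Y/2,\quad\kappa=3,\quad w\ge cn^{-4},\quad\tau\le n^2/c,$$
and have the following properties.

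(i) In one state $s^*$, their Bayes decisions for two labels are opposite under the Hamming loss. The law $G_{s^*}$ of either model is at distance at least $h$ from every $G_s$ of the other.

(ii) For $T\le e^{cn}$, their laws for $(O_1,\dots,O_T)$ are within total variation distance $1/4$.

Hence no procedure, whatever its running time, estimates all the $G_s$ within $h/3$ with probability $2/3$ in both models from $e^{cn}$ observations. Together, the two theorems give the dichotomy.

**Corollary 1:** Fix a compact connected set $D\ni0$. The models satisfying Assumptions 1–3 are learnable at cost polynomial in $(p,q,\tau,1/w,\log\kappa,1/\varepsilon)$ for every fixed $B$ and $h$ if and only if $D$ meets the unit circle.

For classification, fix a partition of $\mathbb R^p$ into $M$ cells, such as the leaves of a tree. Let $\eta_{s,k}(x)=\mathbb E_s[\delta_k(Y)\mid X=x]$, and let $\bar\eta_{s,k}(x)$ be the mean of $\delta_k(Y)$ in state $s$ given the cell of $x$. The approximation error is
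$$\Delta=\sum_k\mathbb E\,|\eta_{Z,k}(X)-\bar\eta_{Z,k}(X)|.$$

**Theorem 3:** Under the conditions of Theorem 1, fix $1\le t\le n$. At cost $\tau\,(nMK(p+q)\log\kappa/\varepsilon)^Cw^{-C/h^2}$, one can construct a rule for predicting $Y_t$ from the predictors $X_1,\dots,X_n$ of a new stationary sequence. With probability at least $1-\varepsilon$ it satisfies
$$\mathrm{Err}(\hat f)\le\mathrm{Err}(f^\star)+\Delta+\varepsilon,$$
where $f^\star$ is the Bayes rule given $X_1,\dots,X_n$. The same bound holds for the state-wise risk of [1], in which both rules are given $(X_t,Z_t)$.

## IV. Examples

### A. Persistent states

Suppose that $P_{ss}\ge1/2+c$ for every $s$. For $\lambda\le0$, the matrix $P-\lambda I$ is diagonally dominant with margin $2c$. Theorem 1 applies with $D=[-1,0]$ and $B=1/(2c)$. The switching probabilities therefore need not tend to zero.

### B. Weak temporal dependence

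Let $P=\theta I+(1-\theta)\mathbf 1\pi^\top$ with $0<\theta<1$. Then
$$(P-\lambda I)^{-1}=\frac{I-\mathbf 1\pi^\top}{\theta-\lambda}+\frac{\mathbf 1\pi^\top}{1-\lambda},$$
so we may take $D=[-1,0]$ and $B=1+2/\theta$. Every fixed $\theta>0$ gives a polynomial algorithm. The case $\theta=0$ is subject to the lower bound of [12].

### C. States that do not persist

Let $P=\theta\Pi+(1-\theta)P'$, where $\Pi$ is a permutation matrix, $P'$ is stochastic and $\theta\ge3/4$. If $\Pi^2=I$, then for $u\ge0$,
$$\|(\theta\Pi-iuI)^{-1}\|\le\frac{\theta+u}{\theta^2+u^2}\le\frac{1.21}{\theta}.$$
A Neumann series gives Assumption 3 with $D=[0,i]$ and $B=3$. Such a chain may change state at every step. The hard models of Theorem 2 have the same form, except that $\Pi$ has long cycles.

## V. Discussion

Under pairwise separation, an invertible transition matrix guarantees identifiability, yet a bounded inverse does not guarantee a feasible sample size. Among resolvent conditions on connected sets containing the origin, a route to the unit circle is exactly what guarantees polynomial learning.

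The results have three limitations. First, the constants in Algorithm 1 are very large, and we make no practical claim for it. Second, the states in Theorem 2 are separated through their labels, and the converse for $q=0$ remains open. Third, Theorem 2 concerns state-specific distributions and decisions. It does not say that predicting labels from observed predictors is hard in those models.

## Appendix

*Proof of Lemma 1:* The conditional costs of the two decisions differ by $m_k$. When $\hat m_k$ gives the wrong decision, $|m_k|\le|\hat m_k-m_k|$. ∎

### A. Answering queries

**Lemma 2:** If $D$ meets the unit circle, there is a real polynomial $g$, depending only on $(D,B)$, with $g(0)=1$ and $\|g(P)\|\le1/4$ for every stochastic $P$ satisfying Assumption 3.

*Proof:* By a Neumann series, the resolvent has norm at most $2B$ within distance $1/(2B)$ of $D$. Since $D$ is connected, this neighborhood contains points $\lambda_0,\dots,\lambda_l=0$ with $|\lambda_0|>1$ and $|\lambda_i-\lambda_{i+1}|\le1/(4B)$.

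Consider the functions of $P$ that are limits of polynomials, uniformly over all stochastic matrices of any size satisfying Assumption 3. They form a closed algebra. It contains $(\lambda_0I-P)^{-1}=\sum_k\lambda_0^{-k-1}P^k$. The series
$$(\lambda_{i+1}I-P)^{-1}=\sum_{k\ge0}(\lambda_i-\lambda_{i+1})^k(\lambda_iI-P)^{-k-1}$$
converges uniformly, so by induction the algebra contains $P^{-1}$.

Choose a polynomial $g_1$ with $\|g_1(P)-P^{-1}\|\le1/4$ throughout the class. Taking real parts of its coefficients preserves this bound. Set $g(x)=1-xg_1(x)$. ∎

**Lemma 3:** Under the conditions of Theorem 1, an adaptively chosen query of size $m$ and tolerance $\gamma$ can be answered with failure probability $\beta$ from $\tau(e^m/\gamma)^C\log^2(2/\beta)$ new observations, with at most that many evaluations of $F$.

*Proof:* Let $\bar F(s_1,\dots,s_{2m})$ be the mean of $F$ when its arguments are drawn independently from the indicated states. For matrices $W_1,\dots,W_{2m-1}$, with $W_m=P$ held fixed, put
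$$\mathcal L(W)=\sum_{s_1,\dots,s_{2m}}\pi_{s_1}\prod_iW_i(s_i,s_{i+1})\,\bar F(s_1,\dots,s_{2m}).$$
This is multilinear in the $m'=2m-2$ free matrices, and $|\mathcal L|\le\prod_i\|W_i\|$. The query asks for its value when all free matrices equal $I$. When $W_i=P^{k_i}$ with every $k_i\ge1$, it is the mean of $F$ on real observations with successive lags $k_i$.

Substitute (1) for each free matrix, with summation indices $j_i$. There are at most $2^{m'+k}$ terms with $\sum j_i=k$, each at most $(5/4)^{m'}4^{-k}$ in absolute value. The terms with $k>k_0$ therefore total at most $3^{m'}2^{-k_0}$. This is at most $\gamma/2$ for some $k_0=O(m+\log(1/\gamma))$.

Expand the remaining terms into monomials. All exponents are positive, and their sum is $O(m+k_0)$. The number of monomials and the sum of their absolute coefficients are $e^{O(m+k_0)}$. It thus suffices to estimate $(e^m/\gamma)^{O(1)}$ observable means, each within $(e^m/\gamma)^{-O(1)}$.

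By (A3), after a gap of $l\tau$ steps the conditional law of the chain given the past is within $2^{-l}$ of stationarity. Windows separated by logarithmically many multiples of $\tau$ can hence be coupled to independent stationary windows, with total failure probability $\beta/2$. Hoeffding's inequality finishes the proof. ∎

### B. Localizing the states

For Gaussians $Q=N(\mu_Q,\Sigma_Q)$ and $G=N(\mu,\Sigma)$, define local coordinates
$$b_Q(G)=\big(\Sigma_Q^{-1/2}(\mu-\mu_Q),\ \Sigma_Q^{-1/2}\Sigma\Sigma_Q^{-1/2}-I\big).$$

**Lemma 4:** Let $b=b_Q(G)$ and $b'=b_Q(G')$.

(a) $A(G,Q)\le(1+|b|^2)^{-1/32}$. In particular, $H(G,Q)\le1/16$ implies $|b|\le7H(G,Q)$.

(b) If $|b|\le1/2$, then $\int G^2/Q\le e^{2|b|^2}$ and $H(G,Q)\le|b|$.

(c) $|b-b'|\le(1+|b'|)\,|b_{G'}(G)|$. If $|b'|\le1/2$, then $|b_{G'}(G)|\le2|b-b'|$.

*Proof:* By affine invariance, take $Q=N(0,I)$. The eigenvalues $\lambda_i$ of $\Sigma$ are at most $1+|b|$, so
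$$A^{-4}=e^{\mu^\top(I+\Sigma)^{-1}\mu}\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)\ge1+\frac{|b|^2}{4(1+|b|)}.$$
The eighth power of the right side is at least $(1+|b|^2/(1+|b|))^2\ge1+|b|^2$. Together with $A^{32}\ge1-32H^2$, this proves (a).

Part (b) follows from
$$\int G^2/Q=e^{\mu^\top(2I-\Sigma)^{-1}\mu}\prod_i\big(1-(\lambda_i-1)^2\big)^{-1/2}$$
and Jensen's inequality $A\ge(\int G^2/Q)^{-1/2}$. Part (c) holds because the covariance of $G'$ has eigenvalues in $[1-|b'|,1+|b'|]$. ∎

In Lemmas 5–7 we fix $\sigma$, drop it from the notation, and assume that queries are answered within their tolerances. Call a Gaussian *admissible* if it has the form $N(\mu,\Sigma)\otimes N(\nu,I_q)$. An *$r$-cover* is a list $Q_1,\dots,Q_J$ of admissible Gaussians such that every $G_s$ is within distance $r$ of a member. Given a batch $V_1,\dots,V_m$, let $\hat\jmath$ maximize $\prod_iQ_j(V_i)$, with ties broken by index. Put $u_{sj}=b_{Q_j}(G_s)/r$.

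**Lemma 5:** There is an absolute constant $R_0\ge8$ such that, for any $r$-cover with $r\le1/16$,
$$\mathbb P_s(\hat\jmath=j)\le\Big(\frac{R_0^2}{1+|u_{sj}|^2}\Big)^k\qquad\text{for all }0\le k\le mr^2/640.\tag{2}$$

*Proof:* Choose $Q_l$ within $r$ of $G_s$. The ratio $\Lambda=Q_j/Q_l$ factors as $\Lambda_1\Lambda_2$ over the two blocks of $V$. The first block is Gaussian. The function $\log\Lambda_2$ is affine, so by (A2) the mean of $\Lambda_2^{1/4}$ is at most its mean under $G_s$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E_s\Lambda^{1/8}\le\Big(\int G_s\Lambda^{1/4}\Big)^{1/2}\le\Big(\int G_s^2/Q_l\Big)^{1/4}A(Q_j,Q_l)^{1/4}.$$
By Lemma 4(a) and (b), $\int G_s^2/Q_l\le e^{98r^2}$.

Write $b=b_{Q_j}(G_s)$ and $b'=b_{Q_j}(Q_l)$. Lemma 4(c) gives $|b|\le\frac32|b'|+7r$, and hence $1+|b|^2\le e^{98r^2}(1+|b'|^2)^5$. Applying Lemma 4(a) to $A(Q_j,Q_l)$ yields
$$\mathbb E_s\Lambda^{1/8}\le e^{25r^2}(1+|b|^2)^{-1/640}.$$

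If $\hat\jmath=j$, then $\prod_i\Lambda(V_i)\ge1$. Markov's inequality and $(1+r^2|u|^2)^{1/r^2}\ge1+|u|^2$ prove (2) for $k=mr^2/640$, with $R_0=e^{8000}$. Smaller $k$ follow because a probability is at most one. ∎

Set $R=eR_0$ and $r_0=1/(2R+2)$. For $0<k\le mr^2/640$, inequality (2) implies
$$\mathbb P_s(\hat\jmath=j)\ge e^{-2k}\quad\Longrightarrow\quad1+|u_{sj}|^2\le R^2.\tag{3}$$
If $r\le r_0$, the conclusion of (3) gives $H(G_s,Q_j)\le Rr$ by Lemma 4(b).

### C. Refining a cover

Fix $j$, and write
$$u_s=u_{sj},\qquad w_s=\pi_s\mathbb P_s(\hat\jmath=j),\qquad\mathcal N=\{s:1+|u_s|^2\le R^2\},\qquad T_t=\sum_{s\in\mathcal N}w_su_s^{\otimes t}.$$
The coordinates of admissible Gaussians lie in a Euclidean space of dimension $d\le p+q+p^2$.

**Lemma 6:** Let $r\le1/16$, and let $n\ge\max(1,\log S)$ be an integer. Compute $\hat\jmath$ from $\lceil640k/r^2\rceil$ observations, where $k$ is a sufficiently large constant multiple of $n$. One can find tensors $\hat T_t$ with $|\hat T_t-T_t|\le e^{-n}$ for $0\le t\le n$, using queries of size $O(n/r^2)$. The number of queries, their inverse tolerance and the running time are polynomial in $(d,e^n,1/r)$. Each $\hat T_t$ can be contracted with a product of $t$ vectors in time polynomial in $(d,S,n)$.

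*Proof:* Standardize two observations by $Q_j$, and denote their first blocks by $\tilde X$ and $\tilde X'$. The first standardized observation, together with
$$\tfrac12(\tilde X-\tilde X')(\tilde X-\tilde X')^\top-I,$$
is unbiased for $ru_s$ in state $s$. By (A2) and the variance formula for Gaussian quadratic forms, its variance in any unit direction is at most $4(1+r|u_s|)^2$. Average $\lceil r^{-2}\rceil$ independent copies and divide by $r$. The result $\phi$ satisfies
$$\mathbb E_s\phi=u_s,\qquad\mathbb E_s\phi\phi^\top\preceq9(1+|u_s|^2)I.$$

Compute $\hat\jmath,\phi_1,\dots,\phi_t$ from disjoint parts of one batch, where $t\le2n\le k$. For a unit tensor $W$, the statistic
$$\mathbb I(\hat\jmath=j)\,\langle W,\phi_1\otimes\dots\otimes\phi_t\rangle$$
has mean $\sum_sw_s\langle W,u_s^{\otimes t}\rangle$. By (2), its second moment is at most $(9R_0^2)^t$. Clipping at level $x$ changes its mean by at most $(9R_0^2)^t/x$. One query of tolerance $\gamma^2e^{-O(n)}$ therefore estimates that mean within $\gamma$.

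Following [13], [14], we construct subspaces $E_t\subset E_{t-1}\otimes\mathbb R^d$ of dimension at most $S$, starting with $E_0=\mathbb R$. Let $a_s$ be the projection of $u_s^{\otimes t}$ on $E_{t-1}\otimes\mathbb R^d$. The matrix $\sum_sw_sa_sa_s^\top$ has order at most $Sd$ and rank at most $S$. Its entries are means of the kind just considered, of order $2t$. Estimate it within $\gamma$ in spectral norm by a symmetric matrix. Let $E_t$ be the span of the top $S$ eigenvectors, or the whole space if its dimension is smaller.

By Weyl's inequality, $w_s\,\mathrm{dist}(a_s,E_t)^2\le2\gamma$. Thus $e_{s,t}=\sqrt{w_s}\,\mathrm{dist}(u_s^{\otimes t},E_t)$ satisfies $e_{s,t}\le|u_s|e_{s,t-1}+\sqrt{2\gamma}$. By induction,
$$e_{s,t}\le t\sqrt{2\gamma}\,(1+|u_s|^2)^{t/2}.$$
By (2), the tensor $\sum_sw_su_s^{\otimes t}$ is at distance at most $\sum_s\sqrt{w_s}\,e_{s,t}\le t\sqrt{2\gamma S}\,R_0^t$ from $E_t$. Let $\hat T_t$ estimate its projection on $E_t$ within $\gamma$.

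Again by (2), the states outside $\mathcal N$ contribute at most
$$\sum_{s\notin\mathcal N}w_s|u_s|^t\le R_0^{2n}e^{-2(k-n)}.$$
Taking $k/n$ and $\log(1/\gamma)/n$ to be large constants gives the required accuracy.

Finally, the coordinates in $E_t$ of the projection of $v_1\otimes\dots\otimes v_t$ are obtained recursively, with one matrix of size at most $S\times Sd$ per level. This evaluates both the queries and the contractions. ∎

**Lemma 7:** Let $r\le r_0$ and $L=\log(1/w)$. From an $r$-cover with at most $S$ members, one can compute an $(r/2)$-cover with at most $S$ members, with failure probability $\beta$. The queries have size $O(L/r^2)$. Their number, their inverse tolerance and the running time are polynomial in $(d,1/w,1/r,\log(1/\beta))$.

*Proof:* Put $c_0=1/(108R)$, $a^2=C_1L$ and $n=\lceil C_2a^2\rceil$. Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

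*Generating candidates.* For each $j$, apply Lemma 6 and consider
$$\Phi(z)=\sum_{s\in\mathcal N}w_se^{a\langle z,u_s\rangle}(1,u_s),$$
where the pairing is bilinear. The Taylor term of degree $t$ is determined by $T_t$ and $T_{t+1}$. Let $\hat\Phi$ consist of the terms with $t<n$, computed from $\hat T_t$ and $\hat T_{t+1}$.

Take $z=\xi+i\xi'$, with $\xi,\xi'$ independent standard Gaussian vectors. Homogeneous polynomials in $z$ of different degrees are orthogonal, and $\mathbb E|\langle W,z^{\otimes t}\rangle|^2\le2^tt!\,|W|^2$. Therefore
$$\mathbb E|\hat\Phi-\Phi|^2\le2e^{2a^2-2n}+R^2\sum_{t\ge n}\frac{(2a^2R^2)^t}{t!}\le\frac{e^{-n}}2,\qquad\mathbb E|\hat\Phi|^2\le e^n.$$
Averaging $\Phi$ over $\xi'$ gives
$$F(\xi)=(F_0,F_1)=\sum_{s\in\mathcal N}w_s\ell_s(\xi)(1,u_s),\qquad\ell_s(\xi)=e^{a\langle\xi,u_s\rangle-a^2|u_s|^2/2}.$$

In one *trial*, draw $\xi$ and let $\hat F$ be the average of $\mathrm{Re}\,\hat\Phi$ over $\lceil2e^{2n}\rceil$ draws of $\xi'$. Then $\mathbb E|\hat F-F|^2\le e^{-n}$. If $\hat u=\hat F_1/\hat F_0$ is defined and $|\hat u|\le R+1$, record the Gaussian with coordinates $r\hat u$ relative to $Q_j$. It is admissible because $r|\hat u|\le1/2$.

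*Success of a trial.* Fix $s$, and choose $j$ with $\mathbb P_s(\hat\jmath=j)\ge1/S$. Then $w_s\ge w^2$, and $s\in\mathcal N$ by (3). Define
$$\omega=\sum_{s'\in\mathcal N:\ |u_{s'}-u_s|>c_0}\frac{w_{s'}\ell_{s'}}{w_s\ell_s}.$$
Suppose temporarily that $\xi\sim N(au_s,I)$, whose density relative to the standard Gaussian is $\ell_s$. Under this law,
$$\mathbb E\sqrt{\ell_{s'}/\ell_s}=e^{-a^2|u_s-u_{s'}|^2/8},\qquad\text{so}\qquad\mathbb E\sqrt\omega\le w^{-2}e^{-a^2c_0^2/8}.$$
For large $C_1$, we have $\omega\le c_0/(2R)$ with probability at least $3/4$. By Chebyshev's inequality, $\Gamma^{-1}\le\ell_s\le\Gamma$ with probability at least $3/4$, where $\Gamma=e^{a^2R^2/2+2aR}$.

Changing measure, both events hold under the standard Gaussian law with probability at least $1/(2\Gamma)$. On their intersection,
$$|F_1/F_0-u_s|\le c_0+2R\omega\le2c_0,\qquad F_0\ge w^2/\Gamma.$$
Also $|\hat F-F|\le e^{-n/4}$, except with probability $e^{-n/2}$. For large $C_2$, a trial thus gives $|\hat u-u_s|\le3c_0$ with probability at least $1/(4\Gamma)$. By Lemma 4(b) and (c), the recorded Gaussian is then within $r'=6c_0r$ of $G_s$.

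Run $\lceil4\Gamma\log(4S)\rceil$ trials for each $j$. With probability at least $3/4$, this yields an $r'$-cover of size $J\le w^{-O(1)}$.

*Pruning.* Apply Lemma 5 to the new cover, with $k=\log(4J/w)$ and batch size $\lceil640k/r'^2\rceil=O(L/r^2)$. Estimate each selection probability $\sum_s\pi_s\mathbb P_s(\hat\jmath=j)$ within $w/(4J)$. Keep the members whose estimates are at least $w/(2J)$.

A kept member is selected by some state with probability at least $e^{-k}$. By (3), it is within $Rr'$ of the corresponding $G_s$. Conversely, every state selects some member with probability at least $1/J$. That member is kept and is within $Rr'$ of the state's $G_s$.

Take a maximal subset of the kept members with pairwise distances above $2Rr'$. It has at most $S$ members, and its Hausdorff distance from $\{G_s\}$ is at most $3Rr'=r/6$.

*Amplification.* Repeat the procedure $O(\log(2/\beta))$ times. With probability at least $1-\beta$, more than half of the runs succeed. Return an output with at most $S$ members that is within Hausdorff distance $r/3$ of more than half of the outputs. Every successful output qualifies, and every qualifying output is within $r/2$ of $\{G_s\}$. ∎

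### D. Proofs of Theorems 1 and 3

*Proof of Theorem 1:* Put $r=r_0h$.

*Removing the noise.* At $\sigma^2=3p\kappa^2/r^2$, the single Gaussian $N(0,\sigma^2I)\otimes N(0,I)$ is an $r$-cover, by Lemma 4(b). At each level, apply Lemma 7. Then pass to $\sigma'^2=(1-r/(4\sqrt p))\sigma^2$, or to $\sigma'=0$ if $\sigma^2\le r/(4\kappa\sqrt p)$.

On changing levels, multiply the second-block means of the list by $\sqrt{(1+\sigma^2)/(1+\sigma'^2)}\le3/2$. The second-block means of the targets change by the same factor. Since affinities factor over the blocks and $1-x^y\le y(1-x)$ for $y\ge1$, this multiplies Hellinger distances by at most $3/2$. The change in the first block moves each target by at most $r/4$, by Lemma 4(b). An $(r/2)$-cover thus becomes an $r$-cover at the next level.

After $O(\sqrt p\,r^{-1}\log(\kappa p/r))$ levels, we have an $(r/2)$-cover at $\sigma=0$ with at most $S$ members. By Assumption 2, it has exactly one member for each state. Relabel the states so that $Q_s$ is near $G_s$.

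*Inverting the confusion matrix.* For $j\ne s$, we have $H(Q_j,G_s)\ge h-r/2>Rr$. Use (3) with $k=\log(2S)$, and let $U_{sj}=\mathbb P_s(\hat\jmath=j)$. The off-diagonal entries of $U$ are at most $1/(4S^2)$. Thus $U$ is within $1/2$ of $I$ in both the row-sum and spectral norms. Moreover, $c_s=\mathbb E_s\hat\jmath$ satisfies $|c_s-s|\le1/4$.

Compute three selections from disjoint parts of a batch. Queries estimate the joint law $M_0$ of the first two, and the same law $M_1$ weighted by the value of the third:
$$M_0=U^\top\mathrm{diag}(\pi_s)U,\qquad M_1=U^\top\mathrm{diag}(\pi_sc_s)U,\qquad M_0^{-1}M_1=U^{-1}\mathrm{diag}(c_s)U.$$
The rows of $U$ are the left eigenvectors of the last matrix, normalized to sum to one. The eigenvalue gaps are at least $1/2$, the condition number of $U$ is at most $3$, and $M_0\succeq(w/4)I$. Perturbation theory for simple eigenvalues therefore gives $U$ within any small $\gamma$ from queries of tolerance $\gamma w^{O(1)}$.

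Define $v_s=(U^{-1})_{\hat\jmath s}$. Then $|v_s|\le2$ and $\mathbb E_{s'}v_s=\mathbb I(s=s')$. In the ideal experiment,
$$\mathbb Ev_s=\pi_s,\qquad\mathbb E[v_sv'_{s'}]=\pi_sP_{ss'},\qquad\mathbb E[v_sf(O)]=\pi_s\mathbb E_sf(O).$$
Here $v'_{s'}$ uses the second batch, and $O$ is an unused observation from the first. Since $\pi_s\ge w$, these identities estimate $\pi$, $P$ and $\mathbb E_sf$ with polynomial loss of accuracy. We project the estimates of $\pi$ and of the rows of $P$ onto the simplex.

To estimate $G_s$, apply the last identity, with a pair of unused observations, to the clipped coordinates of the unbiased estimator of $b_{Q_s}(G_s)$ in Lemma 6. Their second moments in state $s$ are $O(1)$, so a polynomial clipping level suffices. Lemma 4(b) and (c) convert the coordinate error into Hellinger error.

*Cost.* All queries have size $O(L/h^2)$. Their number, inverse tolerance and evaluation time are polynomial in $(p,q,\log\kappa,1/w,1/h,1/\varepsilon)$. Lemma 3 and a union bound give the stated $N$. ∎

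*Proof of Theorem 3:* Apply Theorem 1 with accuracy $\gamma$. For every cell $\mathcal C$, estimate $\mathbb E_s[\delta_k(Y)\mathbb I(X\in\mathcal C)]$ and $\mathbb P_s(X\in\mathcal C)$ within $\gamma$. Let $\hat\eta_{s,k}$ be their ratio on $\mathcal C$, clipped to $[-1,1]$, or zero if the denominator is not positive. Treating cells of probability above and below $2\gamma$ separately gives
$$\mathbb E_s|\hat\eta_{s,k}(X)-\bar\eta_{s,k}(X)|\le4M\gamma.$$

Let $\alpha_s=\mathbb P(Z_t=s\mid X_1,\dots,X_n)$. Compute $\hat\alpha_s$ in the fitted model by the forward–backward algorithm. The true and fitted joint laws of the states and predictors are within $2n\gamma$ in total variation. Hence $\mathbb E\sum_s|\hat\alpha_s-\alpha_s|\le8n\gamma$.

The Bayes score is $m_k=\sum_s\alpha_s\eta_{s,k}(X_t)$. For $\hat m_k=\sum_s\hat\alpha_s\hat\eta_{s,k}(X_t)$, we obtain
$$\sum_k\mathbb E|\hat m_k-m_k|\le\Delta+K(8n+4M)\gamma.$$
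Take $\gamma=\varepsilon/(12nMK)$, and apply Lemma 1 and a union bound. For the state-wise risk, replace both posteriors by the indicator of $Z_t$. ∎

### E. Proof of Theorem 2

Let $\varrho=\max_{\lambda\in D}|\lambda|<1$, $\theta=(3+\varrho)/4$ and $\rho=(1-\theta)/2$.

*States.* A *track* is a triple $u=(b,i,\pm)$ with $1\le b\le n$ and $1\le i\le5n$. There are $10n^2\le\binom{5n}2$ tracks. Assign them distinct two-element subsets $\{i_1(u),i_2(u)\}$ of $\{1,\dots,5n\}$.

The states are the pairs $(u,j)$ with $b\le j\le n$. We call $j$ the *layer* and call $(u,b)$ a *hub*. Each state has a *tag* in $\mathbb R^{5n}$:
$$a(u,b)=\pm\tfrac12e_i,\qquad a(u,j)=\tfrac\rho4\big(e_{i_1(u)}+e_{i_2(u)}\big)\quad(j>b).$$
In every layer, the convex hull of the hub tags is the $\ell_1$ ball of radius $1/2$.

*Emissions.* The predictor is independent $N(0,1)$ noise. In state $(u,j)$, put $\bar y=(a(u,j),e_j/2)\in\mathbb R^{5n}\times\mathbb R^n$ and
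$$\mathbb P(Y=y)=2^{-6n}(1+\langle\bar y,y\rangle).\tag{4}$$
Since $\|\bar y\|_1\le1$, this is a probability law with mean $\bar y$. Using $|\tanh x-x|\le x^2/2$,
$$\mathbb Ee^{\langle v,Y\rangle}=\Big(1+\sum_k\bar y_k\tanh v_k\Big)\prod_k\cosh v_k\le e^{\langle v,\bar y\rangle+|v|^2}.$$
So $\psi=Y/2$ satisfies (A2). Distinct states have label means at least $\rho/4$ apart. Assumption 2 therefore holds with $h$ depending only on $\rho$.

*Transitions.* Let $\zeta_j$ be an equal mixture of the uniform law on layer $j$ and a law on its hubs with the opposite mean tag. Then $\zeta_j$ has mean tag zero, and it gives each state of the layer mass at least $1/(20n^2)$. From $(u,j)$ with $j<n$, the chain moves

- with probability $\rho$, to a draw from $\zeta_{j+1}$, which we call a *reset*;
- with probability $\theta$, to $(u,j+1)$;
- with probability $\rho$, to a random hub of layer $j+1$ with mean tag $-(\theta/\rho)\,a(u,j+1)$.

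The last vector has $\ell_1$ norm at most $1/2$, so such a hub law exists. From $(u,n)$, the chain moves to $(u,b)$ with probability $\theta$, and to a uniformly chosen hub with probability $2\rho$.

*The remaining assumptions.* The moves of probability $\theta$ form a permutation. Hence $\|Pf\|_\infty\ge(2\theta-1)\|f\|_\infty$ for every complex vector $f$. Assumption 3 follows with
$$B=\frac1{2\theta-1-\varrho}=\frac2{1-\varrho}.$$

Starting in layer $j$, the chain reaches layer $n$ after $n-j$ steps. With probability at least $2\rho/n$ it next enters layer $n-j+1$, and it is then in layer $n$ at time $n$. Thus every row of $P^{n+1}$ dominates $4\rho^2/n$ times the uniform law on hubs. This gives $\tau=O(n^2)$.

Each hub consequently has stationary mass at least $2\rho^2/(5n^3)$, and each layer has mass at least $4\rho^2/n^2$. One reset shows that every other state has mass at least $\rho^3/(5n^4)$. This proves (A3), and (A1) is immediate.

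*The second model.* Choose a state $s^*$ in layer $2$ that is not a hub. Negate its tag, and recompute the transitions from layer $1$ to layer $2$ by the same rules. All the preceding bounds remain valid. Two label means at $s^*$ change sign. The mean of $s^*$ in either model is at least $\rho/4$ from every mean in the other. This proves (i).

*Indistinguishability.* Start both models in the same state of layer $1$. State $s^*$ can be entered only from layer $1$. The models can therefore be run identically except during passes that begin in layer $1$.

In such a pass, give both models the same reset indicators. Except with probability $(1-\rho)^{n-2}$, one of the steps into layers $3,\dots,n$ is a reset. Let the first such step enter layer $t$.

Condition on the indicators. From every state below layer $n$, the next tag has mean zero, whether or not the step is a reset. The law (4) is affine in the tag. Hence the next observation has the same law from every state of the current layer, in both models. By induction, the observations in layers $2,\dots,t-1$ have the same product law in both models.

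The state in layer $t$ is drawn from $\zeta_t$ independently of these observations, and $\zeta_t$ is the same in both models. We can thus couple all observations of the pass, and all states from layer $t$ onward.

Over $T$ steps, the coupling fails with probability at most $T(1-\rho)^{n-2}$. Discarding the first $n\tau$ steps brings each model within $2^{-n}$ of stationarity. The two stationary laws of $T$ observations are therefore within total variation distance
$$(T+n\tau)(1-\rho)^{n-2}+2^{1-n}.$$
For a sufficiently small $c>0$ and large $n$, this is at most $1/4$ whenever $T\le e^{cn}$. This proves (ii). ∎
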